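# A CONVERGENT DEEP LEARNING ALGORITHM FOR CONTINUOUS FUNCTIONS OF SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Després [4] trains a deep network by a sequence of convex problems and proves geometric convergence in the $L^\infty$ norm for a univariate polynomial, under a contraction condition which depends on that polynomial. We keep the algorithm and construct basis functions which are independent of the target. On the unit ball of $\mathbb R^d$, for any degree $n\ge2$ and any $0<K<1$, the iterates satisfy $\|f_k-H\|\le K^k\|H\|+\frac{1+K}{1-K}E_n(H)$ for every continuous $H$, where $E_n(H)$ is the error of best polynomial approximation. The number of parameters trained per step is polynomial in $\binom{n+d}{d}$ and of optimal order in $K$. Each iterate is exactly a ReLU network of fixed width and depth $O(k)$. In dimension one, the best contraction constant is determined up to absolute factors.

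*2020 Mathematics Subject Classification.* 65Q20, 41A10, 41A17, 68T07.

*Keywords.* Deep Learning, functional equation, polynomials, convergence.

## 1. Introduction

Since the work of Yarotsky [13], it is known that a polynomial can be approximated with accuracy $\varepsilon$ by a ReLU network of size $O(|\log\varepsilon|)$; see also [7]. The weights of these networks are written down by hand. It is a different question whether a training procedure reaches the same accuracy.

Després [4] gave an answer based on the functional equation of [5]. His algorithm composes the current network $f_k$ with fixed piecewise linear basis functions and fits a linear combination of the results to the target $H$, which is a convex problem. His main result [4, Theorem 4.1] is the bound $\|f_k-H\|\le \widehat K^k\|H\|$, where $H$ is a polynomial on $[0,1]$ and $\widehat K\le C(H)/m^2$ on a sufficiently fine mesh of $m$ cells. The constant $C(H)$ is unbounded already on cubics (Remark 3.1 below), and the cost of evaluating $f_k$ given in [4] is exponential in $k$. That paper ends with three problems: the optimal contraction constant, the choice of the basis functions, and the extension to non-polynomial targets in higher dimension.

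This Note addresses these problems and the evaluation cost. With suitable basis functions, the same algorithm has the following properties.

- On the unit ball of $\mathbb R^d$, for every continuous target and every choice of minimizers, it reaches the accuracy of best polynomial approximation of degree $n$, up to the factor $\frac{1+K}{1-K}$, at any prescribed rate $K^k$ (Theorem 4.1).
- It trains $\binom{n+d}{d}^{O(1)}K^{-1/2}$ parameters per step. This is polynomial in $d$ for fixed $n$. At least $\max\big(\binom{n+d}{d},K^{-1/2}\big)$ parameters are necessary (Theorem 5.1).
- The cost of evaluating $f_k$ is linear in $k$ (Theorem 4.1).
- On $[0,1]$, the smallest $K$ such that $\|f_k-H\|\le K^k\|H\|$ for all $k$ and all $H$ of degree at most $n$ is of order $n^4/m^2$ on the uniform mesh and $n^2/m^2$ on the best mesh. Both orders are attained with $m(n-1)$ basis functions, the number used in [4] (Theorems 3.1 and 3.2).

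With an additional convex constraint, a fixed finite dataset and the mean square loss also give uniform error bounds (Theorem 6.1).

Other layerwise results are of a different nature. The method of [12] solves one convex problem per layer, and its errors are shown to decrease to a limit. In [14, 15], convergent layerwise approximations of general functions are constructed, with geometric rates for Hölder targets in [15] by means of sine neurons. Those layers are built from the target and are not obtained by convex training. Self-referential descriptions of polynomials also appear in fractal interpolation [1]. Our evaluation of $f_k$ adapts the construction of [3] for refinable functions; see [2] for affine vector-valued refinement.

Section 2 introduces a functional equation shared by all polynomials of a given degree. It is solved on the interval in Section 3. Section 4 solves it on the ball and contains the main Theorem. Lower bounds are given in Section 5. Finite datasets, complexity and open problems are the subject of Section 6.

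## 2. A universal functional equation

The domain $\Omega$ is either $I=[0,1]$ or the closed Euclidean unit ball $B\subset\mathbb R^d$. The norm $\|\cdot\|$ of a function is the maximum norm on its domain. For $n\ge2$, let $P^n$ be the space of polynomials of total degree at most $n$, and set
$$N=\dim P^n=\binom{n+d}{d},\qquad E_n(H)=\min_{P\in P^n}\|H-P\|.$$
The letter $C$ denotes absolute constants. We write $t_+=\max(0,t)$ and $\tau(t)=t_+-(t-1)_+$.

An *architecture* consists of the following data.

- Unit vectors $\omega_1,\dots,\omega_Q$ and, for each $q$, a mesh $u_{q,0}<\dots<u_{q,m_q}$ of the interval $\omega_q\cdot\Omega$. They define the neurons and the space
$$\sigma_{q,j}(x)=\tau\left(\frac{\omega_q\cdot x-u_{q,j-1}}{u_{q,j}-u_{q,j-1}}\right),\qquad V=\operatorname{Span}(1,\sigma_{q,j})_{q,j}.$$
- For each neuron, $L$ oriented segments $S_{q,j,s}=(a,b)\in\Omega^2$, $1\le s\le L$. They define the *basis functions* $e_{q,j,s}=a+\sigma_{q,j}\,(b-a)$, which map $\Omega$ into itself.

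There are $\nu=\sum_q m_q$ neurons and $r=\nu L$ basis functions. For $\Omega=I$, $Q=1$ and a uniform mesh, this is the setting of [4], and $V$ is the space of continuous piecewise linear functions.

Given $H\in C^0(\Omega)$, the algorithm of [4] reads
$$f_0=0,\qquad f_{k+1}\in\operatorname*{arg\,min}\big\{\|g-H\|:\ g\in V+\operatorname{Span}(f_k\circ e_{q,j,s})_{q,j,s}\big\}.\tag{2.1}$$
Each step is a convex problem with $p=1+\nu+r$ parameters. Minimizers exist but need not be unique. Any sequence satisfying (2.1) is called a *run*.

For a segment $S=(a,b)$ and a continuous function $G$, put
$$D_SG(t)=G(a+t(b-a))-(1-t)G(a)-tG(b),\qquad t\in I.$$
For $\beta\in\mathbb R^r$ define
$$\mathcal T_\beta G=\sum_{q,j,s}\beta_{q,j,s}\,(D_{S_{q,j,s}}G)\circ\sigma_{q,j},\qquad \kappa(\beta)=2\sum_q\max_j\sum_s|\beta_{q,j,s}|.$$
The functions $G\circ e_{q,j,s}$ and $(D_{S_{q,j,s}}G)\circ\sigma_{q,j}$ differ by an element of $V$. So the trial space in (2.1) is $\{v+\mathcal T_\beta f_k: v\in V,\ \beta\in\mathbb R^r\}$.

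**Problem 1.** *Find an architecture and one vector $\beta^*\in\mathbb R^r$ such that*
$$P-\mathcal T_{\beta^*}P\in V\quad\text{for all }P\in P^n,\qquad \kappa(\beta^*)\le K.\tag{2.2}$$

Such an architecture is called *$(n,K)$-universal*. In [4, 5] the coefficients depend on the polynomial. The vector $\beta^*$ is used only in the proofs, and the algorithm does not need to know it.

**Lemma 2.1.** *One has $\|\mathcal T_\beta G\|\le\kappa(\beta)\|G\|$. If the architecture is $(n,K)$-universal with $K<1$, then for every $H\in C^0(\Omega)$ and every run,*
$$\|f_k-H\|\le K^k\|H\|+\frac{1+K}{1-K}E_n(H).\tag{2.3}$$

*Proof.* • The function $D_SG$ is bounded by $2\|G\|$ and vanishes at $0$ and $1$. For given $x$ and $q$, at most one index $j$ satisfies $0<\sigma_{q,j}(x)<1$. This gives the first bound, which for $Q=1$ is that of [4, Lemma 3.1].

• Let $P\in P^n$ be a best approximation of $H$. By (2.2), the function
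$$(P-\mathcal T_{\beta^*}P)+\mathcal T_{\beta^*}f_k=P+\mathcal T_{\beta^*}(f_k-P)$$
belongs to the trial space. Therefore
$$\|f_{k+1}-H\|\le E_n(H)+K\|f_k-P\|\le K\|f_k-H\|+(1+K)E_n(H),\tag{2.4}$$
and (2.3) follows by induction. □

To verify (2.2), we shall use that for every continuous function $g$ on $\omega_q\cdot\Omega$,
$$g(\omega_q\cdot x)-\sum_j\big(D_{(u_{q,j-1},u_{q,j})}g\big)(\sigma_{q,j}(x))\in V.\tag{2.5}$$
Indeed this is the piecewise linear interpolant of $g$, evaluated at $\omega_q\cdot x$. We also need two classical facts.

**Lemma 2.2.** *Let $Y$ be compact and let $Z\subset C^0(Y)$ be a subspace of finite dimension $L\geq 1$.*

(i) *Every linear form $\Phi$ on $Z$ can be written $\Phi(z)=\sum_{s=1}^L\beta_sz(y_s)$, with $y_s\in Y$ and $\sum_s|\beta_s|=\|\Phi\|$.*

(ii) *There are $y_1,\dots,y_L\in Y$ such that $\|z\|\le\sum_s|z(y_s)|$ for all $z\in Z$.*

*Proof.* (i) Assume $\|\Phi\|=1$. The dual unit ball is the convex hull of the forms $z\mapsto\pm z(y)$. The form $\Phi$ is a convex combination of those which lie in a supporting hyperplane at $\Phi$. This hyperplane has dimension $L-1$, so $L$ of them suffice by Carathéodory's theorem.

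(ii) Take a basis $(z_i)$ of $Z$ and points which maximize $|\det(z_i(y_s))|$. By Cramer's rule the associated Lagrange functions have norm at most $1$. □

## 3. The optimal order of the contraction constant

In this Section $\Omega=I$, $Q=1$, and the mesh is $0=x_0<\dots<x_m=1$. The uniform mesh is $x_j=j/m$. The Chebyshev mesh is $x_j=\frac12(1-\cos\frac{j\pi}{m})$.

**Theorem 3.1.** *There are $(n,K)$-universal architectures with $L=n-1$ basis functions per cell and*
$$K=\frac{4n^2(n^2-1)}{3m^2}\ \text{ on the uniform mesh},\qquad K=\frac{\pi^2n^2}{m^2}\ \text{ on the Chebyshev mesh}.$$
*In particular, on the Chebyshev mesh, (2.3) holds for every continuous target as soon as $m>\pi n$.*

*Proof.* • Fix a cell and put $u=x_{j-1}$. The space $Z=\{z\in P^n:z(u)=z'(u)=0\}$ has dimension $n-1$. Apply Lemma 2.2(i) to the form $\Phi_j(z)=z(x_j)$. It gives points $y_{j,s}\in I$ and coefficients such that
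$$z(x_j)=\sum_{s=1}^{n-1}\beta^*_{j,s}z(y_{j,s})\quad(z\in Z),\qquad\sum_s|\beta^*_{j,s}|=\|\Phi_j\|.$$
We take the segments $S_{j,s}=(u,y_{j,s})$.

• Let $P\in P^n$ and $t\in I$. Consider $z(y)=D_{(u,y)}P(t)$ as a polynomial in the endpoint $y$. It vanishes at $u$, and so does its derivative $tP'(u+t(y-u))-tP'(y)$. Thus $z\in Z$, and
$$D_{(x_{j-1},x_j)}P=\sum_s\beta^*_{j,s}D_{S_{j,s}}P.$$
By (2.5), $P-\mathcal T_{\beta^*}P\in V$. It remains to estimate $\kappa(\beta^*)=2\max_j\|\Phi_j\|$.

• Markov's inequality on $I$ reads $\|z''\|\le\frac43n^2(n^2-1)\|z\|$. On the uniform mesh, Taylor's formula gives $|z(x_j)|\le\|z''\|/(2m^2)$ for $z\in Z$. This yields the first constant.

• For $z\in Z$, the function $\theta\mapsto z(\frac12(1-\cos\theta))$ is a trigonometric polynomial of degree at most $n$. On the Chebyshev mesh, it vanishes together with its derivative at $(j-1)\pi/m$. Bernstein's inequality bounds its second derivative by $n^2\|z\|$. So $|z(x_j)|\le\frac12(\pi/m)^2n^2\|z\|$, which yields the second constant. □

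*Remark 3.1.* The basis functions of [4, (2.3)] admit no such uniform constant. For $n=3$, those of the first cell are $\lambda x$ and $\lambda x+\frac14$ on that cell, with $\lambda=3m/4\ne1$. Take $H=x^2+\delta x^3$ with $\delta\neq0$. The functional equation requires
$$\beta_1+\beta_2=\lambda^{-3},\qquad \beta_1+\left(1+\tfrac34\delta\right)\beta_2=\lambda^{-2}.$$
Hence $\beta_2=\frac4{3\delta}(\lambda^{-2}-\lambda^{-3})$, which is unbounded as $\delta\to0$. For every $m$, there are therefore cubics for which the contraction condition fails with that family.

*Remark 3.2.* On the uniform mesh, the $n+1$ explicit segments $(x_{j-1},\sin^2\frac{s\pi}{2n})$, $0\le s\le n$, give the same constant. Indeed, by [6], Markov's inequality remains true when $\|z\|$ is replaced by the maximum of $|z|$ over the points $\sin^2\frac{s\pi}{2n}$. One then applies Lemma 2.2(i) on this finite set.

The next result shows that only the numerical factors in Theorem 3.1 can be improved.

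**Theorem 3.2.** *Fix a mesh with $m$ cells. The basis functions are arbitrary in number and may depend on $H$.*

(i) *If $m\ge n$, some nonzero $H\in P^n$ satisfies $\|f_1-H\|\ge\dfrac{n^2}{37m^2}\|H\|$.*

(ii) *If the mesh is uniform and $m\ge n^2$, some nonzero $H\in P^n$ satisfies $\|f_1-H\|\ge\dfrac{n^2(n^2-1)}{20m^2}\|H\|$.*

(iii) *If $m<n$, or if the mesh is uniform and $m\le n^2/\pi^2$, then $f_k\equiv0$ is a run for some nonzero $H\in P^n$.*

*Proof.* One has $f_1\in V$. If $v$ is affine on $[c-\delta,c+\delta]\subset I$, then
$$4\|H-v\|\ge|H(c-\delta)-2H(c)+H(c+\delta)|.\tag{3.1}$$
We use this with $\delta=1/(2m)$. Let $T_n$ be the Chebyshev polynomial.

• (i) Let $c$ be the midpoint of a longest cell and let $n'=2\lfloor n/2\rfloor\ge2n/3$. The polynomial $H(x)=T_{n'}(x-c)=\pm\cos(n'\arcsin(x-c))$ has norm $1$. By (3.1),
$$\|f_1-H\|\ge\sin^2\Big(\frac{n'}2\arcsin\delta\Big)\ge\sin^2\frac n{6m}\ge\frac{n^2}{37m^2}.$$

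• (ii) Take $H(x)=T_n(1-2x)$. One has $T_n''(1)=\frac13n^2(n^2-1)$, and $|T_n'''|\le\frac15(n^2-4)T_n''(1)$ on $[-1,1]$. Since $m\ge n^2$, it follows that $T_n''\ge\frac35T_n''(1)$ on $[1-2/m,1]$. So $H''\ge\frac45n^2(n^2-1)$ on the first cell, and (3.1) gives the bound.

• (iii) Take again $H(x)=T_n(1-2x)$. If $v\in V$ and $\|H-v\|<1$, the signs of $v$ alternate at the $n+1$ points $\sin^2\frac{i\pi}{2n}$. This is impossible with $m<n$ affine pieces. It is also impossible on the uniform mesh with $m\le n^2/\pi^2$, because the first three points lie in one cell. So $0$ is a minimizer at the first step, and the same problem recurs at every step. □

## 4. A Deep Learning algorithm in dimension $d$

We now take $\Omega=B$. Two requirements guide the construction. The restrictions of a polynomial to the segments must determine its derivatives of order at least two in a stable way, which gives the contraction. In addition, each mesh must cut every segment into the same number of equal parts, unless the segment projects to a point. This gives the linear evaluation cost. We meet both requirements with short segments whose projections are disjoint.

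### 4.1. Directions

**Lemma 4.1.** *There are $Q\le N^2+1$ unit vectors $\omega_q$, and linear maps $\mathcal R_q$ from $P^n$ to the polynomials on $[-1,1]$, such that*
$$P(x)=\sum_q(\mathcal R_qP)(\omega_q\cdot x),\qquad\deg\mathcal R_qP\le\deg P,\qquad\sum_q\|\mathcal R_q\|\le2N^2.$$

*Proof.* The case $d=1$ is trivial. For $d\ge2$ we use the ridge expansion of Petrushev [10], in the form given in [11, (2.7) and Theorem 3.2]. Let $U_l=C_l^{d/2}$ be the Gegenbauer polynomial. For a unit vector $\omega$, the function $y\mapsto U_l(\omega\cdot y)$ is orthogonal in $L^2(B)$ to the polynomials of degree less than $l$. Moreover, every $P\in P^n$ satisfies
$$P(x)=\int_{S^{d-1}}(\mathcal R_\omega P)(\omega\cdot x)\,d\omega,\qquad \mathcal R_\omega P=\sum_{l=0}^n\frac{2l+d}d\Big(\int_BP(y)U_l(\omega\cdot y)\,dy\Big)U_l,$$
where both measures are normalized to have mass $1$.

By orthogonality, $\mathcal R_\omega$ does not increase the degree. On $[-1,1]$ one has $|U_l|\le N_l:=\binom{l+d-1}l$. Since $\frac{2l+d}dN_l\le2\binom{l+d}d\le2N$ and $\sum_{l\le n}N_l=N$, we get $\|\mathcal R_\omega\|\le2N^2$.

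The identity of $P^n$ is thus an average of the operators which send $P$ to $x\mapsto(\mathcal R_\omega P)(\omega\cdot x)$. These form a compact subset of a space of dimension $N^2$. By Carathéodory's theorem, the identity is a convex combination of at most $N^2+1$ of them, with weights $\lambda_q$. Take $\mathcal R_q=\lambda_q\mathcal R_{\omega_q}$. □

### 4.2. Segments and meshes

Write $\partial_y=y\cdot\nabla$. Let $Z$ be the space of functions on $B\times B$ of the form
$$z(a,y)=\sum_{l=2}^nz_l(a,y),\qquad z_l(a,y)=\frac1{l!}\partial_y^lP_l(a),\qquad P_2,\dots,P_n\in P^n.\tag{4.1}$$
Put $L=\dim Z\le(n-1)N\le N^2$. Given $0<K<1$, set
$$\eta=\frac1{4n^2L},\qquad\rho=\frac\eta{4dLQ},\qquad M=\Big\lceil2n^4N\sqrt{L/K}\Big\rceil.$$
Let $(\bar a_s,y_s)$, $1\le s\le L$, be the points of $B\times B$ given by Lemma 2.2(ii) for $Z$.

We choose $a_1,\dots,a_L$ successively, with $a_s$ in the ball of center $(1-\eta)\bar a_s$ and radius $\eta/2$, so that
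$$|\omega_q\cdot(a_s-a_{s'})|>2\rho\qquad\text{for all }q\text{ and all }s'<s.\tag{4.2}$$
This is possible by a volume count. The ball $B$ contains a double cone over its equatorial section, so the ratio of the volumes of the unit balls of $\mathbb R^{d-1}$ and $\mathbb R^d$ is at most $d/2$. A slab of width $4\rho$ therefore covers at most the fraction $4d\rho/\eta=1/(LQ)$ of a ball of radius $\eta/2$. Condition (4.2) excludes fewer than $LQ$ such slabs.

Kellogg's inequality [9] states that $|\nabla P|\le n^2\|P\|$ on $B$ for $P\in P^n$. Since $|a_s-\bar a_s|\le2\eta$, replacing $\bar a_s$ by $a_s$ changes $z(\bar a_s,y_s)$ by at most $\|z\|/(2L)$. Hence
$$\|z\|\le2\sum_s|z(a_s,y_s)|,\qquad z\in Z.\tag{4.3}$$

All neurons will use the same $L$ segments
$$S_s=(a_s,\ a_s+\rho y_s).$$
They lie in $B$ because $|a_s|\le1-\eta/2$ and $\rho\le\eta/2$. By (4.2), their projections on each direction $\omega_q$ are pairwise disjoint intervals of length at most $\rho$, possibly reduced to points.

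The mesh in direction $q$ is defined as follows. Each projection of positive length is cut into exactly $M$ equal cells. The rest of $[-1,1]$ consists of at most $L+1$ intervals, which are cut into as few cells of length at most $\rho/M$ as possible. All cells then have length at most $\rho/M$, and
$$M\le m_q\le LM+\frac{2M}\rho+L+1\le\frac{3M}\rho .$$
Using $n,d\le N$, $L\le N^2$, $Q\le2N^2$ and $M\le3N^6K^{-1/2}$, we obtain
$$p\le\frac{9LQM}{\rho}=144\,n^2dL^3Q^2M\le CN^{19}K^{-1/2}.\tag{4.4}$$

**Lemma 4.2.** *This architecture is $(n,K)$-universal.*

*Proof.* • Let $[u,u+h]$ be the cell with indices $(q,j)$. For $z$ as in (4.1), put
$$\Phi(z)=\sum_{l=2}^n\Big(\frac h\rho\Big)^l\frac{(\mathcal R_qP_l)^{(l)}(u)}{l!}.$$
We bound the right-hand side in terms of $\|z\|$. This also shows that it depends only on $z$.

The number $z_l(a,y)$ is the coefficient of $\lambda^l$ in $z(a,\lambda y)$. Markov's inequality on $[-1,1]$, applied $l$ times, gives $\|z_l\|\le n^{2l}\|z\|/l!$.

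Let $\pi_l$ be the Taylor polynomial of $P_l$ of degree $l-1$ at the origin. For each $x\in B$ there is $\theta\in[0,1]$ with $P_l(x)-\pi_l(x)=z_l(\theta x,x)$. So $\|P_l-\pi_l\|\le\|z_l\|$. Since $\deg\mathcal R_q\pi_l<l$, Markov's inequality gives
$$|(\mathcal R_qP_l)^{(l)}(u)|=|(\mathcal R_q(P_l-\pi_l))^{(l)}(u)|\le n^{2l}\|\mathcal R_q\|\,\|z_l\|.$$
With $h/\rho\le1/M$ and $M\ge n^4$, we conclude that
$$|\Phi(z)|\le\|\mathcal R_q\|\,\|z\|\sum_{l\ge2}\frac{(n^4/M)^l}{(l!)^2}\le\frac{n^8}{2M^2}\|\mathcal R_q\|\,\|z\|.$$

• By (4.3), evaluation at the points $(a_s,y_s)$ is an isomorphism from $Z$ onto $\mathbb R^L$, and its Lagrange functions $\ell_s$ satisfy $\|\ell_s\|\le2$. Put $\beta^*_{q,j,s}=\Phi(\ell_s)$. Then
$$\Phi(z)=\sum_s\beta^*_{q,j,s}z(a_s,y_s),\qquad\kappa(\beta^*)\le\frac{2Ln^8}{M^2}\sum_q\|\mathcal R_q\|\le\frac{4Ln^8N^2}{M^2}\le K.$$

• Let $P\in P^n$ and $t\in I$. Choose $P_l=\rho^l(t^l-t)P$ in (4.1). Taylor's formula gives $z(a_s,y_s)=D_{S_s}P(t)$ and $\Phi(z)=D_{(u,u+h)}(\mathcal R_qP)(t)$. Therefore
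$$D_{(u,u+h)}(\mathcal R_qP)=\sum_s\beta^*_{q,j,s}D_{S_s}P.$$
Insert this in (2.5) with $g=\mathcal R_qP$, and sum over $q$. By Lemma 4.1, the result is $P-\mathcal T_{\beta^*}P\in V$. □

### 4.3. Evaluation of the iterates

A direct expansion of (2.1) is a tree with $r$ branches at each of $k$ levels. With the meshes above, it reduces to a matrix recursion of fixed size. Once this recursion is established, we follow the method of [3], here in base $M$ and with matrices depending on the level.

**Lemma 4.3.** *For this architecture, let $f_0=0$ and $f_{k+1}=v^k+\mathcal T_{\beta^k}f_k$, with arbitrary $v^k\in V$ and $\beta^k\in\mathbb R^r$. For $k\ge1$, the function $f_k$ is computed exactly on $B$ by a ReLU network of width at most $Cp^2$ and depth at most $Ck$.*

*Proof.* • Let $F_k=(D_{S_s}f_k)_{s\le L}:I\to\mathbb R^L$. Then
$$f_{k+1}=v^k+\sum_{q,j}(\beta^k_{q,j}\cdot F_k)\circ\sigma_{q,j}.\tag{4.5}$$
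Fix $s$ and $0\le i<M$, and let $x=a_s+\rho\frac{i+t}My_s$ with $t\in I$. For each $q$, either $\omega_q\cdot x$ is constant or it runs through exactly one cell. So every neuron is constant, equal to $t$, or equal to $1-t$. By (4.5), $F_{k+1}(\frac{i+t}M)$ is a linear function of
$$G_k(t)=\big(F_k(t),F_k(1-t),t,1\big)\in\mathbb R^{2L+2}.$$
The same holds for $F_{k+1}(1-\frac{i+t}M)$, because $1-\frac{i+t}M=\frac{(M-1-i)+(1-t)}M$ and $G_k(1-t)$ is a linear function of $G_k(t)$. Hence there are matrices $A_{k,i}$ such that
$$G_{k+1}\Big(\frac{i+t}M\Big)=A_{k,i}G_k(t),\qquad t\in I.$$
As $G_0$ is affine, $G_k$ is continuous and piecewise linear on the grid $M^{-k}\mathbb Z$.

• Let $k\ge1$, and consider one of the $\nu$ functions $\phi=\beta^k_{q,j}\cdot F_k$. Write $\phi=cG_k$ with a row vector $c$. For $\mu=\sum_{l=1}^ki_lM^{k-l}$ with digits $0\le i_l<M$, one has
$$c_\mu:=\phi(\mu M^{-k})=cA_{k-1,i_1}A_{k-2,i_2}\cdots A_{0,i_k}G_0(0).$$
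Let $\Lambda(u)=(1-|u|)_+$. Since $\phi(1)=0$, we have $\phi(t)=\sum_{0\le\mu<M^k}c_\mu\Lambda(M^kt-\mu)$ on $I$. Also $\Lambda(u)=\sum_{\alpha=-3}^3\Lambda(\alpha/4)\Lambda(4u-\alpha)$. So $\phi$ is a linear combination of seven translates of
$$\Psi(t)=\sum_{0\le\mu<M^k}c_\mu\,\psi(M^kt-\mu),\qquad\psi(u)=\Lambda(4u-2).$$
The function $\psi$ is supported in $[\frac14,\frac34]$ and is symmetric about $\frac12$. In particular $\Psi=\Psi\circ\tau$ on $\mathbb R$, and it suffices to compute $\Psi$ on $I$.

• Let $\zeta:I\to I$ be the piecewise linear interpolant of the values $\zeta(i/M)=i\bmod2$. Its $k$-th iterate maps each cell of the grid $M^{-k}\mathbb Z$ in $I$ affinely onto $I$. Thus
$$\theta:=\sum_{0\le\mu<M^k}\psi(M^kt-\mu)=\psi(\zeta^{\circ k}(t)).$$
A first block of width $CM$ and depth $k+1$ computes the pair $(t,\theta)$.

• Let $\epsilon=M^{-k}/4$. Let $\chi_i$ be the trapezoidal function equal to $1$ on $[\frac iM+\epsilon,\frac{i+1}M-\epsilon]$ and to $0$ outside $[\frac iM,\frac{i+1}M]$. Let $b$ bound the absolute values of the entries of all the rows $cA_{k-1,i_1}\cdots A_{k-l,i_l}$, $0\le l\le k$. Define, componentwise in $\xi$,
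$$\Gamma(\xi,\chi)=\big(\xi-b(1-\chi)\big)_+-\big(-\xi-b(1-\chi)\big)_+.$$
Then $\Gamma(0,\chi)=0$ and $\Gamma(\xi,1)=\xi$, while $\Gamma(\xi,0)=0$ if $|\xi|_\infty\le b$. Starting from $t_0=t$ and $\xi_0=\theta c$, a second block computes
$$t_l=Mt_{l-1}-\sum_ii\,\chi_i(t_{l-1}),\qquad\xi_l=\sum_i\Gamma\big(\xi_{l-1},\chi_i(t_{l-1})\big)A_{k-l,i},\qquad1\le l\le k,$$
and returns $\xi_kG_0(0)$. Each step takes two hidden layers of width $CML$.

If $\theta=0$, all $\xi_l$ vanish and the output is $0=\Psi(t)$. Otherwise $t=(\mu+u)M^{-k}$ with $\frac14<u<\frac34$. By induction, $t_{l-1}$ is the fractional part of $M^{l-1}t$. It is at distance at least $\epsilon$ from $M^{-1}\mathbb Z$, so $\chi_i(t_{l-1})$ equals $1$ for $i=i_l$ and $0$ otherwise. Since $0\le\theta\le1$, we get $\xi_l=\theta cA_{k-1,i_1}\cdots A_{k-l,i_l}$. The output is $\theta c_\mu=\Psi(t)$.

• By (4.5), $f_{k+1}$ is obtained from $7\nu$ such networks in parallel, together with $v^k$. The width is at most $C\nu LM\le Cp^2$, because $M\le\nu$. The remaining case $f_1\in V$ is immediate. □

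### 4.4. Convergence

**Theorem 4.1.** *Let $d\ge1$, $n\ge2$, $0<K<1$ and $N=\binom{n+d}d$. There is an architecture on $B$, depending only on $(d,n,K)$, with*
$$p\le CN^{19}K^{-1/2}$$
*trained parameters per step, such that the following holds for every $H\in C^0(B)$, every run of (2.1) and every $k\ge1$.*

(i) *One has*
$$\|f_k-H\|\le K^k\|H\|+\frac{1+K}{1-K}\,E_n(H).$$
*In particular, $\|f_k-H\|\le K^k\|H\|$ for all $H\in P^n$.*

(ii) *The function $f_k$ is a ReLU network of width at most $Cp^2$ and depth at most $Ck$.*

*Proof.* Take the architecture of Section 4.2. The bound on $p$ is (4.4). Lemmas 4.2 and 2.1 give (i), and Lemma 4.3 gives (ii). □

**Corollary 4.1.** *Let $n_k\to\infty$, arbitrarily slowly. At step $k$, use the architecture of Theorem 4.1 with degree $n_k$ and $K=\frac12$. Then every run converges uniformly to $H$, for every $H\in C^0(B)$.*

*Proof.* Inequality (2.4) holds for an arbitrary continuous $f_k$. It gives $\|f_{k+1}-H\|\le\frac12\|f_k-H\|+\frac32E_{n_k}(H)$, and $E_{n_k}(H)\to0$ by the Weierstrass theorem. □

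The Corollary concerns convergence only, since Lemma 4.3 requires a fixed architecture.

## 5. Optimality of the estimates

**Theorem 5.1.** *Consider any architecture with $p$ parameters.*

(i) *If $H\in C^2(\Omega)$ is not affine, there is $c_H>0$ such that $\|f_k-H\|\ge c_Hp^{-2k}$ for every run and every $k$.*

(ii) *If $p<N$, then $f_k\equiv0$ is a run for some nonzero $H\in P^n$.*

(iii) *There is $H\in C^0(\Omega)$ with $E_n(H)=\|H\|=1$ for which $f_k\equiv0$ is a run.*

*Consequently, if (2.3) holds with $K<1$ for all targets and all runs, then $p\ge\max(N,K^{-1/2})$. The coefficient of $E_n(H)$ in (2.3) cannot be replaced by a number smaller than $1$.*

*Proof.* • Let $b_k$ be the largest number of breakpoints of $f_k$ on a segment in $\Omega$. Along a segment, each neuron is monotone and has at most two breakpoints. Apart from those of its neuron, $f_k\circ e_{q,j,s}$ has at most $b_k$ breakpoints. So $b_{k+1}\le2\nu+rb_k$, and by induction $b_k\le2p^k-2$.

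Choose a segment of length $\ell>0$ along which the second derivative of $H$ has modulus at least $\mu>0$. The function $f_k$ is affine on a part of it of length at least $\ell/(2p^k)$. As in (3.1), $\|f_k-H\|\ge\mu\ell^2/(64p^{2k})$. This proves (i).

• We use the theorem of Krein, Krasnosel'skii and Milman [8, Chapter IV, §2]: if $X$ and $Y$ are finite-dimensional subspaces of a Banach space with $\dim X<\dim Y$, some $H\in Y$ satisfies $\|H\|=\operatorname{dist}(H,X)=1$. For (ii), take $X=V$ and $Y=P^n$. For (iii), take $X=V+P^n$ and any $Y\subset C^0(\Omega)$ of larger dimension. In both cases $0$ is a best approximation of $H$ from $V$, so the null sequence is a run. □

## 6. Finite datasets and discussion

### 6.1. Training on a fixed dataset

Problem (2.1) involves all the values of $H$, whereas the experiments of [4] use a finite sample. One convex constraint is enough to cover the latter situation. For a finite set $X\subset B$ with $w$ points and $1\le\gamma\le\infty$, write
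$$|g|_X=\Big(\frac1w\sum_{x\in X}|g(x)|^\gamma\Big)^{1/\gamma},$$
with the maximum over $X$ if $\gamma=\infty$. Consider
$$f_0=0,\qquad f_{k+1}\in\operatorname*{arg\,min}\big\{|g-H|_X:\ g=v+\mathcal T_\beta f_k,\ v\in V,\ \kappa(\beta)\le K\big\}.\tag{6.1}$$
Each step is a linear program for $\gamma=\infty$ and a convex quadratic program for $\gamma=2$. Its size does not depend on $k$.

**Theorem 6.1.** *Given $d$ and $n$, there are $K$, an architecture as in Theorem 4.1, and a set $X$ of $w$ points, with $p+w\le CN^{40}$, such that for every $H\in C^0(B)$ and every $\gamma$, all solutions of (6.1) satisfy*
$$\|f_k-H\|\le2^{-k}\|H\|+(4w+2)E_n(H).$$
*Property* (ii) *of Theorem 4.1 also holds.*

*Proof.* • Let $W$ be the span of the functions $\sigma_{q,j}^l$, $0\le l\le n$, and let $w=\dim W\le np$. This space contains $V$ and all the functions $\mathcal T_\beta P$ with $P\in P^n$. By (2.2) it also contains $P^n$. Lemma 2.2(ii) gives a set $X$ of $w$ points such that $\|g\|\le w|g|_X$ for $g\in W$.

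By (4.4), $(2w+1)K\le CN^{20}K^{1/2}$. Take $K=cN^{-40}$ with a small absolute constant $c$. Then $(2w+1)K\le\frac12$ and $p+w\le CN^{40}$.

• Let $P\in P^n$ be a best approximation of $H$. Put $E=E_n(H)$ and $\varepsilon_k=\|f_k-P\|$. The function $P+\mathcal T_{\beta^*}(f_k-P)$ is admissible in (6.1), so $|f_{k+1}-H|_X\le K\varepsilon_k+E$. Writing $f_{k+1}=v+\mathcal T_\beta f_k$ with $\kappa(\beta)\le K$, we have
$$f_{k+1}-P=g+\mathcal T_\beta(f_k-P),\qquad g=v+\mathcal T_\beta P-P\in W.$$
The constraint gives $\|\mathcal T_\beta(f_k-P)\|\le K\varepsilon_k$. Hence $|g|_X\le2K\varepsilon_k+2E$, and
$$\varepsilon_{k+1}\le w|g|_X+K\varepsilon_k\le\tfrac12\varepsilon_k+2wE.$$
So $\varepsilon_k\le2^{-k}(\|H\|+E)+4wE$, which implies the estimate. Lemma 4.3 applies to these iterates as well. □

### 6.2. Complexity

Fix $d$, $n$ and $K$, and let $H\in P^n$. By Theorem 4.1, relative accuracy $\varepsilon$ is reached after $O(|\log\varepsilon|)$ convex problems. The total number of trained parameters and the number of operations for one evaluation of the final network are both $O(|\log\varepsilon|)$. In [4, Section 6.5.1], the first count is logarithmic but the second is a power of $1/\varepsilon$.

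These counts are in exact arithmetic. The weights in Lemma 4.3 may grow with $k$, and no numerical experiment is reported here.

### 6.3. Open problems

The exponents $19$ and $40$ come from crude estimates. The smallest possible dependence of $p$ on $N$ lies between the bounds of Theorems 4.1 and 5.1 and is not determined here.

Theorem 3.2 concerns estimates valid from the first step. On the Chebyshev mesh with $m>\pi n$, the asymptotic rate $\limsup_k\|f_k-H\|^{1/k}$ for a non-affine $H\in P^n$ lies between $(mn+1)^{-2}$ and $\pi^2n^2/m^2$ for the architecture of Theorem 3.1. Its dependence on $n$ remains to be found.
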